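# A Smaller Empirical Bayes Confidence Sphere for a High-Dimensional Mean with Estimated Variance

Claude

*Autonomous unpublished manuscript*

We give a sphere, centered at the positive-part James–Stein estimator, whose radius is always smaller than both Scheffé's radius and the empirical Bayes radius of Casella and Hwang (1983). Let $p$ be the dimension and $\nu\ge1$ the residual degrees of freedom. If $\alpha\le .1$ and $p\ge150\min\{\log(1/\alpha),\nu+2\}$, its coverage probability is proved to exceed $1-\alpha$ at every mean, under every spherically symmetric error law with no atom at zero. Normal errors with known variance are included as $\nu=\infty$; in that case 150 cannot be replaced by 6.5. For normal errors, fixed $\alpha$ and $p,\nu\to\infty$, the radius is optimal to first order under normal priors.

KEY WORDS: Confidence sets; Stein estimation; Unknown variance; Spherical symmetry.

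## 1. INTRODUCTION

A shrinkage estimator is of more use when it comes with a confidence set that is visibly smaller than the classical one and is known to keep its level. In regression and the analysis of variance, that guarantee must survive estimation of the error variance. This paper provides such a guarantee when the dimension is large.

We use the canonical linear model. One observes $X\in R^p$ and a residual vector $Z\in R^\nu$, where $(X-\theta,Z)$ is spherically symmetric with no atom at the origin, and sets $\hat\sigma^2=|Z|^2/\nu$. Normal errors of unknown variance are a special case. By $\nu=\infty$ we mean $X\sim N(\theta,I)$ and $\hat\sigma=1$, with formulas read as limits. Let
$$c^2=pF_{\alpha,p,\nu},\qquad a=\frac{\nu(p-2)}{\nu+2},\qquad \gamma=\Big(1-\frac{a\hat\sigma^2}{|X|^2}\Big)^+,\qquad \hat\gamma=\max\Big\{\gamma,\,1-\frac a{c^2}\Big\},$$
where $F_{\alpha,p,\nu}$ is the upper $\alpha$ point of the $F$ distribution. Scheffé's set $C^0=\{\theta:|\theta-X|\le c\hat\sigma\}$ has coverage exactly $1-\alpha$.

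Following Stein (1962), Brown (1966) and Joshi (1967) showed that $C^0$ can be improved for $p\ge3$ when the variance is known. Hwang and Casella (1982, 1984) obtained an explicit improvement by moving the center and keeping the radius. Hwang and Chen (1986) extended this to certain spherical laws. The sets of Shinozaki (1989) and Tseng and Brown (1997) reduce volume while keeping the level, but they assume a known variance and are not spheres.

Casella and Hwang (1983, Sections 4 and 5) proposed the sphere
$$C^E=\{\theta:|\theta-\gamma X|\le\hat\sigma v_E\},\qquad v_E^2=\hat\gamma\,(c^2-p\log\hat\gamma).\tag{1.1}$$
Their evidence for its coverage, apart from the point $\theta=0$ with known variance, was numerical. Samworth (2005) and Abeysekera and Kabaila (2017) studied other radii, again checking uniform coverage numerically. The spheres of Beran (1995) have asymptotically correct coverage as $p\to\infty$, and Hwang and Ullah (1994) used asymptotic expansions for a fixed radius and unknown variance. The survey of Casella and Hwang (2012) notes how little has been proved when the variance is estimated.

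We study the sphere
$$C^*=\{\theta:|\theta-\gamma X|\le\hat\sigma v_*\},\qquad v_*^2=\min\big\{\hat\gamma\,(c^2-a\log\hat\gamma),\ \ \gamma c^2+5(c^2-a)(1-\gamma)\big\}.\tag{1.2}$$
For $\alpha\le.1$ we have $c^2>a$ (Lemma 2.1), so the first expression increases with $\hat\gamma$. Since also $a<p$, it follows that $v_*<c$ and $v_*<v_E$ for every sample. The second expression adds a small correction to the naive empirical Bayes value $\gamma c^2$, a version of which Casella and Hwang found to undercover.

Theorems 4.1 and 5.1 together show that
$$P_\theta(\theta\in C^*)>1-\alpha\ \text{ for all }\theta,\quad\text{provided }\alpha\le.1\text{ and }p\ge150\min\{\log(1/\alpha),\,\nu+2\}.\tag{1.3}$$
At the 90%, 95% and 99% levels it suffices that $p\ge346$, $450$ and $691$, whatever the value of $\nu$. In this range the coverage claim for $C^E$ follows, with known or estimated variance. The conclusion is stronger than that claim, because it concerns a smaller sphere and, for finite $\nu$, does not need normality. The small dimensions tabulated by Casella and Hwang are not covered.

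Section 2 reduces the problem to two independent variables. Section 3 locates the samples for which $C^*$ misses $\theta$, and Section 4 proves dominance. Section 5 treats fixed $\nu$, volume, and the need for a condition on $p$. Section 6 contains closing remarks.

## 2. PRELIMINARIES

Throughout, $\alpha\le.1$, $L=\log(1/\alpha)$ and $z=\Phi^{-1}(1-\alpha)$. Put
$$S=\frac{|X-\theta|^2}{a\hat\sigma^2},\qquad \kappa=\frac{c^2}a,\qquad m=\kappa-1,\qquad w=\sqrt\kappa-1,\qquad \lambda=\frac{|\theta|}{\hat\sigma\sqrt a},$$
so that $P(S>\kappa)=\alpha$. Let $U$ be the cosine of the angle between $X-\theta$ and $\theta$, using any fixed direction if $\theta=0$.

For finite $\nu$ we condition on $R^2=|X-\theta|^2+|Z|^2$. This device is familiar from robust point estimation (Cellier, Fourdrinier and Robert 1989). The variables $S,U,R$ are independent, $aS/p\sim F_{p,\nu}$, and $U$ is a coordinate of a uniform unit vector in $R^p$. Given $R$ we have $\lambda=\lambda(S)$, where $\lambda(s)^2=|\theta|^2(as+\nu)/(aR^2)$. For $\nu=\infty$, $\lambda$ is constant.

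Write $\rho(s)=\lambda(s)/\sqrt s$ and $\rho=\rho(\kappa)$. Since $\lambda(s)$ is nondecreasing and $\rho(s)$ is nonincreasing,
$$\rho(s)\ \text{ lies between }\ \rho\ \text{ and }\ \rho\sqrt{\kappa/s}.\tag{2.1}$$
All probabilities in the coverage proofs are conditional on $R$, so $\rho$ is a fixed number.

The density $f$ of $S$ satisfies
$$-\frac{sf'(s)}{f(s)}=(s-1)h(s),\qquad h(s)=\frac{(\nu+2)a}{2(\nu+as)}.\tag{2.2}$$
Thus its mode is 1. Define
$$j=f(\kappa)/\alpha,\qquad k=\kappa j,\qquad \Lambda(s)=\kappa\log(\kappa/s).$$

**Lemma 2.1:** For $p\ge3$:

i) $w\ge z/\sqrt{2p}$, $h(1)\ge z^2/(4w^2)$, and $P(\sqrt S\le1-xw)\le\Phi(-xz)$ for $x\ge0$.

ii) $P(\Lambda(S)\le y)\le\alpha e^{jy}$ for all real $y$.

iii) $\log\{1/(2\alpha)\}/\log\kappa\le k\le\sqrt{pL}+L$.

iv) $\kappa\le3ep/\{(p-2)\alpha^2\}$.

**Proof:** i) We use a normal comparison of the kind studied by Wallace (1959). The log density of $\sqrt S$ has derivative $(\mu-y)B(y)$, where
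$$\mu^2=\frac{(p-1)(\nu+2)}{(p-2)(\nu+1)}>1,\qquad B(y)=\frac{(\nu+1)a(\mu+y)}{y(\nu+ay^2)}.$$
Put $\tau^{-2}=B(\mu)=4h(1)(\nu+1)^2/(\nu+2)^2$, so that $\tau^{-2}\le4h(1)\le2p$. As $B$ decreases, the ratio of the density of $\sqrt S$ to the $N(\mu,\tau^2)$ density is nondecreasing. Hence $\sqrt S$ is stochastically larger than $N(1,\tau^2)$. In particular $w\ge\tau z$, and the three assertions follow.

ii) By (2.2), $\log S$ has a log-concave density. Thus $\log P(S>s)$ is concave in $\log s$ and lies below its tangent at $\kappa$. That is, $P(S>s)\le\alpha(\kappa/s)^k$.

iii) For the lower bound take $s=1$ and use $P(S>1)\ge1/2$. For the upper bound represent $S$ as $V/(aW)$, with independent $V\sim\chi^2_p$ and $W\sim\chi^2_\nu/\nu$. The density $f_p$ of $V$ satisfies $2xf_p(x)=E[V-p;V>x]$, whence $2k=E[V-p\mid S>\kappa]$. By Jensen's inequality,
$$2kx\le L+\log Ee^{x(V-p)}\le L+px^2/(1-2x),\qquad0<x<1/2.$$
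Take $1/x=2+\sqrt{p/L}$.

iv) Chernoff's bound gives $P(W<x)\le\sqrt{ex}$. Therefore $\alpha\le\sqrt{ep/c^2}$, while $a\ge(p-2)/3$. ||

**Lemma 2.2:** For $u\ge0$, $P(U\le-u)\le\Phi(-u\sqrt{p-2})$. For real $x$ and $0\le q<1/2$,
$$Ee^{xU+qpU^2}\le(1-2q)^{-1/2}\exp\Big\{\frac{x^2}{2p(1-2q)}\Big\}.$$

**Proof:** The density of $\arcsin U$ is proportional to $\cos^{p-2}y$. Its ratio to the $N(0,1/(p-2))$ density decreases in $|y|$, which gives the first bound. For the second, expand in powers of $U$. The odd moments vanish, and the even ones are at most those of $N(0,1/p)$. ||

We also use two facts about normal tails. The normal hazard function $\chi$ satisfies $\chi(x)>x$, and $\chi(x)-x$ decreases. Hence $L\ge\int_0^z\chi\ge z\chi(z)/2$, so $L/z^2$ decreases in $z$. Evaluating at $\alpha=.1$ gives $z\ge.844\sqrt L$. Also,
$$\text{for }x\ge\sqrt2,\quad\Phi(-x\sqrt L)/\alpha\ \text{ is largest at }\alpha=.1.\tag{2.3}$$

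From here through Section 4, and in the Appendix, assume $p\ge150L$. Put
$$\beta=\sqrt{L/p},\qquad b=\min(5m,.6),\qquad\psi=(m+b)/\kappa<1,\qquad Y=j\psi.$$
Then $p\ge346$, $\beta^2\le1/150$ and $\sqrt{p-2}\ge.997\sqrt p$. Lemma 2.1 and $m\ge2w$ give
$$m\ge1.193\beta,\qquad pm^2\ge3.28,\qquad k\le1.082\,p\beta.$$
Treating $m\le.12$ and $m\ge.12$ separately, we obtain
$$p\psi^2\ge94,\quad p\psi\ge180,\quad pb\psi\ge87,\quad\frac k{pb}\le.182,\quad\frac j{p\psi}\le.152,\quad\frac jp\le.089.\tag{2.4}$$

Lemma 2.1(iii) gives $Y\ge(m+b)\log5/(\kappa^2\log\kappa)$. This bound exceeds 7 for $m\le.12$ and decreases thereafter, so
$$Y\ge3.26\ \text{ if }m\le.3,\qquad Y\ge1.26\ \text{ if }m\le3/4.\tag{2.5}$$
If $m\ge3/4$, then $\psi\ge.77$, $\kappa\le9/\alpha^2$ and $\log\kappa\le3L$, so $Y\ge\alpha^2/(22L)$.

Let $G=\Phi(-3.51\sqrt L)$. The function $GL/\alpha^3$ decreases in $L$ and is below $1.2\times10^{-4}$ at $\alpha=.1$. Consequently, for every $m$,
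$$P(U\le-.288)\le G\le.003\,\alpha\min(1,Y).\tag{2.6}$$

## 3. COVERAGE FAILURES OF THE RECENTERED SPHERE

Call $(s,u)$ *missed* if $\theta\notin C^*$ when $(S,U)=(s,u)$. With $\lambda=\lambda(s)$, write
$$d=\kappa-s,\qquad t=\lambda^2+s+2\lambda\sqrt s\,u,\qquad n=(t-1)^+,$$
and $\eta=d/(1+d)$ when $d>-1$. Here $t=|X|^2/(a\hat\sigma^2)$ and $\gamma=n/(n+1)$.

Set $\ell=\log(1+1/m)$ and $v_0^2=m+m\ell/\kappa<\kappa$. Substitution in (1.2) gives $(n+1)v_*^2/a=n\kappa+g$, where $g=\min\{5m,g_0(n)\}$ and
$$g_0(n)=\begin{cases}n\log(1+1/n),&n\ge m,\\ m\ell+(m-n)(\kappa-v_0^2),&n\le m.\end{cases}$$
In particular, with $n'=\max(n,m)$,
$$g_0(n)\ge n'\log(1+1/n')\ge m\ell,\qquad\text{and}\qquad g\ge b\ \text{ if }n'\ge3/4.\tag{3.1}$$

**Theorem 3.1:** The point $(s,u)$ is missed if and only if
$$\lambda^2>n(1+d)+g.\tag{3.2}$$
In that case, for $-1<d'\le d$ and $\eta'=d'/(1+d')$,
$$-2u>\rho(s)\eta'+\frac{s-1+(1-\eta')g}{s\rho(s)}.\tag{3.3}$$
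If moreover $m\ge3/4$ and $s<1$, then $u<-.31$.

**Proof:** Expanding the square gives $|\theta-\gamma X|^2/(a\hat\sigma^2)=\{\lambda^2+n(s-1)\}/(n+1)$, which proves (3.2). From (3.2), $n<(1-\eta')(\lambda^2-g)$. Insert this in
$$-2\lambda\sqrt s\,u\ge\lambda^2+s-1-n\tag{3.4}$$
to obtain (3.3).

If $m\ge3/4$, then $v_*^2/a\ge v_0^2>1.11$. A missed point with $s<1$ therefore has $\lambda^2>1.11(n+1)\ge1.11t$. This forces $u<0$. As $t\ge\lambda^2(1-u^2)$, it also gives $u^2>1-1/1.11$. ||

Let $\bar\rho=\max(\rho,4)$. For $Q\ge6$ define
$$\varepsilon=-\frac{2u}{\bar\rho}-\frac\psi{\bar\rho^2},\qquad\Lambda_Q(u)=\varepsilon+\frac32\varepsilon^2+\frac{(Q-6)u^2}{\bar\rho^2}.$$
We first note that
$$\Lambda(s)\le\Lambda_6(u)\quad\text{if }d\le-1,\text{ or if }-1<d\le0\text{ and }\eta<\varepsilon.\tag{3.5}$$
Indeed, $\Lambda(s)\le-\log(1+|d|)$ for $d\le0$. In the first case this is below $-1/6\le\Lambda_6(u)$. In the second it is at most $\eta/(1-3\eta/2)$, which is nonpositive and increasing in $\eta$. If $\varepsilon<0$, use $\varepsilon/(1-3\varepsilon/2)\le\varepsilon+3\varepsilon^2/2$.

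For positive $d$ we use
$$\Lambda(s)\le-\log(1-d)\le d+.58d^2,\qquad0\le d\le1/5.\tag{3.6}$$

**Theorem 3.2:** If $\rho\ge4$, every missed point satisfies at least one of the following:

i) $\Lambda(s)\le\Lambda_Q(u)$, with $Q=13+3/\psi$;

ii) $s\le\kappa$ and $u<-.075\rho$;

iii) $s<3/\rho^2$.

**Proof:** The case $d\le-1$ is covered by (3.5). Suppose $-1<d\le1/5$. Then $s\ge.8$ and $\rho(s)\ge2\sqrt2$, so $t\ge s(\rho(s)-1)^2>7/4$ and $g\ge b$.

If $d\le0$, then $\rho(s)\le\rho$ and $(s-1+b)/s\ge\psi$. Thus (3.3) gives $\eta<\varepsilon$, and (3.5) applies.

If $0<d\le1/5$, the numerator in (3.3), with $d'=d$, is at least $(m+b)-(d+b\eta)$. By (2.1), $.8\rho\le s\rho(s)\le\kappa\rho$. Hence $-2u>\rho\eta+(\psi-2d)/\rho$, that is,
$$\varepsilon>\eta-2d/\rho^2\ge17d/24.$$
Using (3.6) and $d\le\eta+d^2$, we get
$$\Lambda(s)\le\varepsilon+2d/\rho^2+1.58d^2\le\varepsilon+3\varepsilon/\rho^2+3.15\varepsilon^2.$$
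Now $\varepsilon\le u^2/\psi$, and $\varepsilon^2\le4u^2/\rho^2$ because $\varepsilon>0$. This proves (i).

Finally let $d>1/5$ and $s\ge3/\rho^2$. If $s\ge1$, taking $\eta'=1/6$ in (3.3) gives $u<-\rho/12$. If $x=1-s>0$, then $d\ge x$, and (3.3) gives
$$-\frac{2u}\rho>\max\Big\{\frac16,\frac x{1+x}\Big\}-\frac x{\max\{3,16(1-x)\}}.$$
The right side is concave on each of $[0,1/5]$, $[1/5,13/16]$ and $[13/16,1]$. It exceeds $.15$ at all four endpoints, so (ii) holds. ||

**Theorem 3.3:** If $\rho\le4$, every missed point satisfies at least one of the following:

i) $s>\kappa$ and $\Lambda(s)\le\Lambda_6(u)$;

ii) $s\le\kappa$, $u<0$ and $\Lambda(s)\le Au^2$, where $A=\min(1.61,1.34\kappa)/b$;

iii) $s\le\kappa$ and $u<-.288$;

iv) $m<3/4$ and $u<-2.13\beta$;

v) $m<3/4$, $s<1$, and either $\sqrt s<1-2.7w$ or
$$u<-u_0\Big(1-\frac{1-\sqrt s}{2.7w}\Big),\qquad u_0=\begin{cases}2.13\beta,&m\le.3,\\2.83\beta,&m>.3.\end{cases}$$

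**Proof:** Let $s>\kappa$. If $d\le-1$, or if $u<-1/8$ so that $\varepsilon>0$, then (3.5) gives (i). Otherwise it suffices to show that the fraction in (3.3), with $d'=d$, is at least $\psi/4$. For then $\rho(s)\le4$ yields $\eta<\varepsilon$.

If $g\ge b$, the bound is immediate. If $g<b$, then $m<3/4$ and $t<7/4$ by (3.1). Since $t\ge\rho(s)^2-\rho(s)/4+1$, we have $\rho(s)<1$. Also $g\ge\min(5m,m\ell)\ge m/2$. The fraction is therefore at least $3m/(2\kappa)\ge\psi/4$.

Next let $1\le s\le\kappa$ and $g\ge b$. For $0\le d'\le d$, (3.3) and the arithmetic–geometric mean inequality give $u<0$ and
$$u^2>\eta'\{s-1+(1-\eta')b\}/s\ge bd'/(1+d')^2.$$
If $d>1/5$, take $d'=1/5$ to obtain (iii). If $d\le1/5$, take $d'=d$ and use (3.6) and $1+d\le\kappa$ to obtain (ii).

When $m\ge3/4$ we always have $g\ge b$, and Theorem 3.1 gives (iii) for $s<1$. Two cases remain, both with $m<3/4$. The Appendix shows that $1\le s\le\kappa$ with $g<b$ implies (iv), and that $s<1$ implies (v). ||

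## 4. A DOMINATING EMPIRICAL BAYES SPHERE

**Theorem 4.1:** Let $\alpha\le.1$, $p\ge150\log(1/\alpha)$ and $1\le\nu\le\infty$. In the model of Section 1, for every $\theta$,
$$P_\theta(\theta\in C^E)\ge P_\theta(\theta\in C^*)>1-\alpha=P_\theta(\theta\in C^0).$$
Thus $C^*$ is strictly better than $C^0$ in both volume and coverage.

**Proof:** Since $C^*\subset C^E$, it is enough to show that the conditional probability of a miss is less than $\alpha$ for each $\rho$.

Expanding the square in $\Lambda_Q$ gives
$$\Lambda_Q(u)=-\frac{2u}{\bar\rho}\Big(1-\frac{3\psi}{\bar\rho^2}\Big)-\frac\psi{\bar\rho^2}\Big(1-\frac{3\psi}{2\bar\rho^2}\Big)+\frac{Qu^2}{\bar\rho^2}.$$
Let $i>0$ and suppose $q=iQ/(16p)<1/2$. Lemma 2.2 and the inequality $-\frac12\log(1-2x)\le x/(1-2x)$ yield
$$Ee^{i\Lambda_Q(U)}\le\exp\Big[-\frac{i\psi}{\bar\rho^2}\Big\{\frac{29}{32}-\frac{Q+2i}{p\psi(1-2q)}\Big\}\Big].\tag{4.1}$$

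*Case 1: $\rho\ge4$.* We bound the three events of Theorem 3.2.

Take $i=j$ and $Q=13+3/\psi$. By (2.4), $1-2q\ge.79$ and $(Q+2j)/(p\psi)\le.41$, so the quantity in braces exceeds $1/3$. By Lemma 2.1(ii), event (i) has probability at most $\alpha\exp\{-Y/(3\rho^2)\}$. Concavity shows that this falls short of $\alpha$ by at least
$$\frac{16\alpha}{\rho^2}(1-e^{-Y/48})\ge\frac{16\alpha}{\rho^2}\,(.017)\min(Y,19).\tag{4.2}$$

Since $x^2\Phi(-x)$ decreases for $x\ge\sqrt2$, event (ii) has probability at most $16G/\rho^2$.

If $m\ge3/4$, a missed point in event (iii) has $u<-.31$. Also $P(S\le s)\le s$ for $s\le1$, because $f$ increases on $(0,1)$. These points therefore have probability at most $3G/\rho^2$.

If $m<3/4$, the same monotonicity gives $P(S<3/\rho^2)\le16P_0/\rho^2$, where $P_0=P(S<3/16)$. We bound $P_0$ in two ways. First, $w\le.323$, so Lemma 2.1(i) and (2.3) give
$$P_0\le\Phi(-1.48\sqrt L)\le.124\alpha.$$
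Second, $h$ is nonincreasing, so integration of (2.2) gives, for $s<1$,
$$\log\{f(\kappa)/f(s)\}\ge h(1)\{(s-1-\log s)-(m-\log\kappa)\}.$$
At $s=3/16$ the right side exceeds $.67h(1)$. On $(0,3/16]$ we have $sf'/f\ge13h(1)/16$, and $h(1)\ge.41/w^2\ge3.9$. Hence
$$P_0\le\frac{3f(3/16)}{13h(1)}\le\frac3{13}\,\frac{w^2}{.41}\,e^{-2.61}f(\kappa)\le.007\,m\,j\alpha\le.007\,\alpha Y.$$
Here we used $w^2\le.323m/2$ and $m\le\psi$. Together the two bounds give $P_0\le.007\alpha\min(Y,19)$.

By (2.6), the missed points in (ii) and (iii) have total probability at most $(16\alpha/\rho^2)(.01)\min(Y,19)$. This is less than (4.2).

*Case 2: $\rho<4$.* We use Theorem 3.3. Put $y=\min(Y,13.5)$ and $i=y/\psi\le j$.

By Lemma 2.1(ii), event (i) has probability at most
$$\alpha E\min\{1,e^{j\Lambda_6(U)}\}\le\alpha Ee^{i\Lambda_6(U)}.$$
In (4.1) we now have $1-2q\ge.933$ and $(6+2i)/(p\psi)\le1/30+y/47$. So this probability is at most $\alpha\exp\{-y(.87-.023y)/16\}$.

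By (2.4), $jA/p\le\min(Y/54,1/4)=y/54$. Lemmas 2.1(ii) and 2.2 bound the probability of event (ii) by
$$\alpha E\big[e^{jAU^2}-1;\ U<0\big]\le\tfrac\alpha2\{(1-y/27)^{-1/2}-1\}.$$
Events (i) and (ii) thus have total probability at most $\alpha\{1-\Delta(y)\}$, where
$$\Delta(y)=1-e^{-y(.87-.023y)/16}-\tfrac12\{(1-y/27)^{-1/2}-1\}.$$
This function is concave on $[0,13.5]$, with
$$\Delta(0)=0,\qquad\Delta(1.26)>.051,\qquad\Delta(3.26)>.116,\qquad\Delta(13.5)>.169.\tag{4.3}$$

If $m\ge3/4$, only event (iii) remains. By (2.6) its probability is at most $.003\alpha\min(1,Y)$, whereas $\Delta(y)\ge.04\min(1,Y)$.

Suppose $m<3/4$. Event (iv) contains (iii), and has probability at most $\Phi(-2.12\sqrt L)\le.007\alpha$. The first alternative in (v) has probability at most $\Phi(-2.7z)\le\Phi(-2.278\sqrt L)\le.003\alpha$.

For the second alternative, with $\sqrt S\ge1-2.7w$, let $\xi$ and $\zeta$ be the independent standard normal variables obtained as decreasing quantile transforms of $S$ and $U$. Lemmas 2.1(i) and 2.2 give $\xi\ge(1-\sqrt S)z/w$ when $S<1$, and $\zeta\ge-U\sqrt{p-2}$ when $U<0$. The event therefore lies in the half-plane
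$$\frac\zeta{u_0\sqrt{p-2}}+\frac\xi{2.7z}>1.$$
This has probability $\Phi(-D)$, where $D^{-2}=\{u_0^2(p-2)\}^{-1}+(2.7z)^{-2}$. Using (2.3), (2.5) and (4.3), we obtain the following bounds.

| Range | $D/\sqrt L$ at least | $\Phi(-D)/\alpha$ at most | $P\{\text{(iii), (iv) or (v)}\}/\alpha$ at most | $\Delta(y)$ at least |
|---|---|---|---|---|
| $m\le.3$ | 1.55 | .094 | .104 | .116 |
| $.3<m<3/4$ | 1.77 | .037 | .047 | .051 |

In each row the last entry exceeds the one before it, so the probability of a miss is less than $\alpha$. ||

## 5. COMMENTS AND GENERALIZATIONS

When the residual degrees of freedom are fixed, one dimension threshold serves for all levels of at least 90%.

**Theorem 5.1:** If $\nu<\infty$ and $p\ge150(\nu+2)$, the conclusion of Theorem 4.1 holds for every $\alpha\le.1$.

**Proof:** We may assume $L>\nu+2$. By (2.2), $-sf'/f\le(\nu+2)/2$, so $k\le\nu/2\le p/300$. Lemma 2.1(iii) then gives $\log\kappa>2$, so $m>6$. As $p\ge450$, all of (2.4) holds.

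For $m\ge3/4$ the preceding proofs use the assumption $p\ge150L$ only through (2.4) and the bounds involving $G$. Those bounds concern the missed points in Theorem 3.2(ii), (iii) and Theorem 3.3(iii). We replace them as follows.

At a missed point with $s\le\kappa$, (3.2) gives $\lambda^2>n(1+d)$. Since $v_*^2/a\ge m\ge s-1$, it also gives $\lambda^2>m$. Therefore
$$1-u^2\le\frac{n+1}{\lambda^2}\le\frac1{1+d}+\frac1m\le\frac3{1+d},$$
that is, $1+d\le T(u)=3/(1-u^2)$. Moreover, (2.2) gives
$$f(s)\le f(\kappa)\{\kappa/\max(s,1)\}^{(\nu+2)/2}\le\alpha jT(u)^{(\nu+2)/2}.$$
The density of $U$ is at most $\sqrt p\,(1-u^2)^{(p-3)/2}$, and $\nu+2\le p/150$. Hence, for $u_1>0$,
$$P(\text{miss},\,S\le\kappa,\,U\le-u_1)\le\alpha jE[T(U)^{\nu+2};U\le-u_1]\le\alpha j\sqrt p\,e^{.008p-.48pu_1^2}.$$

Let $G'$ be the last expression at $u_1=.288$. Since $j\le(p/100)\min(1,Y)$ and $p\ge450$, we have $G'\le.003\alpha\min(1,Y)$. For $\rho\ge4$, the bound at $u_1=.075\rho$ is at most $16G'/\rho^2$. Integrating only over $s<3/\rho^2$, where missed points have $u<-.31$, gives at most $3G'/\rho^2$. So $G'$ can replace $G$ throughout. ||

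We next measure the reduction in volume. The lower bound below is the standard Bayes argument, and the limiting radius is the one familiar from Stein (1962) and Beran (1995). The point here is that it is attained together with (1.3).

**Theorem 5.2:** Suppose the errors are normal with variance $\sigma^2$. Fix $\alpha\le.1$ and $0<M<1$, and let $p,\nu\to\infty$, allowing $\nu=\infty$.

i) If $|\theta|^2/(p\sigma^2)\to M/(1-M)$, then, in probability,
$$\frac{v_*^2}{c^2}\to M,\qquad\frac{v_E^2}{c^2}\to M(1-\log M),\qquad\Big\{\frac{\mathrm{Vol}(C^*)}{\mathrm{Vol}(C^E)}\Big\}^{2/p}\to\frac1{1-\log M}<1.$$

ii) Let $\theta\sim N(0,\sigma^2M(1-M)^{-1}I)$ and $M'<M$. For any $1-\alpha$ confidence procedure, the probability that its volume is at most that of a sphere of squared radius $M'c^2\sigma^2$ is at most $\alpha+o(1)$.

**Proof:** Here $a/p\to1$, $c^2/p\to1$ and $\gamma\to M$ in probability, which gives (i).

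In (ii) the posterior is $N(MX,M\sigma^2I)$. Any set of the stated volume has posterior probability at most $P(M\chi^2_p\le M'c^2)$, which tends to zero. So the set is that small and also covers $\theta$ with probability $o(1)$. It fails to cover with probability at most $\alpha$. ||

For example, at $M=1/2$ the limiting squared radius is $.5c^2$ for $C^*$ and $.847c^2$ for $C^E$.

Finally, the order $\log(1/\alpha)$ in Theorem 4.1 cannot be lowered, even for the larger set $C^E$.

**Theorem 5.3:** Let $\nu=\infty$ and $\alpha_p=P(\chi^2_p>2p)$, so that $p/\log(1/\alpha_p)\to2/(1-\log2)>6.5$. For all large $p$, neither $C^E$ nor $C^*$ is a $1-\alpha_p$ confidence set.

**Proof:** Let $\theta=1.59\sqrt p\,e_1$, and write $X=(X_1,X_\perp)$. Consider samples with $(X_1/\sqrt p,|X_\perp|^2/p)$ near $(1.05,.89)$.

At that point $|X|^2/p=1.9925<2$, so $v_E^2/p\to1+\frac12\log2<1.347$. On the other hand, $|\theta-\gamma X|^2/p$ tends to a limit exceeding $1.359$. Thus $C^E$ misses $\theta$ on a fixed neighborhood of the point, for large $p$.

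By Cramér's theorem, this neighborhood has probability at least $\exp\{-pI/2-o(p)\}$, where
$$I=.54^2+.89-1-\log.89<.299.$$
But $\alpha_p=\exp\{-p(1-\log2)/2+o(p)\}$, and $1-\log2>.306$. ||

## 6. REMARKS

Whenever (1.3) applies, the intervals $\gamma x'X\pm|x|\hat\sigma v_*$ cover all linear combinations $x'\theta$ simultaneously with probability above $1-\alpha$. Each is shorter than the corresponding Scheffé interval. A covariance matrix known up to scale, or a shrinkage target other than zero, is handled by an affine change of variables.

The constant 150 comes from our estimates and is unlikely to be the best one. For known variance and $\alpha=.05$, the computations of Abeysekera and Kabaila (2017) indicate that $C^E$ fails for $p\le6$ and is valid at the values of $p\ge7$ that they examined. A proof in those dimensions would need much finer bounds than ours.

## APPENDIX: COMPLETION OF THE PROOF OF THEOREM 3.3

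Assume $m<3/4$. Put
$$y_*=1-2.7w>0,\qquad x_*=1-y_*^2\le2.7m,\qquad r=1+3.7m.$$

**Lemma A1:** For all $n\ge0$, $g+nm\ge(1-n)x_*$.

**Proof:** This is clear when $g=5m$. The function $g_0$ is affine on $[0,m]$ and increasing afterward, so it suffices to check $g_0$ at $n=0$ and $n=m$. Note that $m=w(2+w)$, $x_*=w(5.4-7.29w)$, and $\ell$ is convex in $m$.

At $n=0$ we need $v_0^2\ge x_*$, or
$$(2+w)(\kappa+\ell)-\kappa(5.4-7.29w)\ge0.$$
The tangent to $\ell$ at $m=.4$ gives $\ell\ge1.96-1.8m$. The left side is then at least $.52-3.75w+5.98w^2+6.49w^3$. Since $w^3\ge.12w-.016$, it is at least $.416-2.972w+5.98w^2$, which has negative discriminant.

At $n=m$ we need $m(m+\ell)\ge(1-m)x_*$. If $m\ge1/4$, then $2m\ell\ge.8\ge\kappa(1-2m)$. This gives $m(m+\ell)\ge(1-m)v_0^2$, and the previous case applies. If $m\le1/4$, then
$$x_*=2.7m\{1-3.7m/(2+w)^2\}\le2.7m(1-.8m),$$
so $(1-m)x_*\le m(2.7-4.32m)$. The tangent to $\ell$ at $m=1/6$ gives $m+\ell\ge2.8-4.15m$, which suffices. ||

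**Lemma A2:** If $g<b$, then $g^2/\{4\kappa(g+n)\}\ge(2.13\beta)^2$. For every $n\ge0$,
$$\Psi=\frac{(g+nm)^2}{4(g+nr)}\ge u_0^2.$$

**Proof:** Suppose $g<b$. Then $g=g_0(n)$ and $n'<3/4$.

The function $\sqrt x\log(1+1/x)$ is unimodal, because its inverse square is the convex function $(e^y-1)/y^2$ of $y=\log(1+1/x)$. It exceeds $.73$ at $x=.12$ and at $x=.75$. Also $\ell>2.23$ for $m\le.12$. With $H=.73/\sqrt{\max(m,.12)}$, (3.1) therefore gives $g\ge H\sqrt{mn'}$. For any $r'>0$ it follows that
$$\frac{g^2}{g+nr'}\ge\frac{H^2m}{H+r'},\qquad H^2m\ge4.44\min(m,.12)\ge64.8\beta^2.$$

We have $\kappa(H+1)\le3.56$ for $m\le3/4$, and $H+r\le3.56$ for $m\le.3$. Indeed, both expressions increase up to $m=.12$ and are convex thereafter, so only endpoints need checking. Since $64.8/14.24>2.13^2$, this proves the first assertion. It also proves the second when $g<b$ and $m\le.3$.

Now suppose $g\ge b_0>0$. The quantity $\Psi$ increases in $g$, and
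$$b_0+nm=\frac mr(b_0+nr)+b_0\Big(1-\frac mr\Big).$$
The arithmetic–geometric mean inequality gives
$$\Psi\ge b_0\,\frac{m(1+2.7m)}{(1+3.7m)^2},$$
and the last fraction increases in $m$. For $m\le.3$ and $g\ge b$, take $b_0=b$ and use $m\ge1.193\beta$ to get $\Psi\ge4.8\beta^2$. For $m>.3$, take $b_0=.439\le\min(5m,m\ell)$ to get $\Psi\ge.0535\ge(2.83\beta)^2$. ||

Consider a missed point with $1\le s\le\kappa$ and $g<b$. By (3.2) and (3.4),
$$-2\sqrt s\,u\ge\lambda-n/\lambda>g/\sqrt{g+n}.$$
Lemma A2 gives (iv).

Finally, consider a missed point with $y_*\le y=\sqrt s<1$. Put
$$x=1-s\le x_*,\qquad K=g+nm,\qquad\lambda_0^2=g+n(\kappa+x)\le g+nr.$$
Then $\lambda>\lambda_0$ by (3.2), and (3.4) gives
$$-2u\ge\frac1y\Big(\lambda-\frac{n+x}\lambda\Big)>\frac{N(y)}{\lambda_0},\qquad N(y)=\frac{K-(1-n)(1-y^2)}y.$$

Let $\omega=(y-y_*)/(1-y_*)$. We claim that $N(y)\ge K\omega$. If $K\ge1-n$, then $N(y)\ge Ky\ge K\omega$. Otherwise, for fixed $n$, the function $N$ is concave, with $N(1)=K$ and $N(y_*)\ge0$ by Lemma A1, and the claim again follows.

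Hence $-u>\omega\sqrt\Psi\ge\omega u_0$ by Lemma A2. This is (v). ||

## REFERENCES

Abeysekera, W., and Kabaila, P. (2017), "Optimized Recentered Confidence Spheres for the Multivariate Normal Mean," *Electronic Journal of Statistics*, 11, 1798–1826.

Beran, R. (1995), "Stein Confidence Sets and the Bootstrap," *Statistica Sinica*, 5, 109–127.

Brown, L. D. (1966), "On the Admissibility of Invariant Estimators of One or More Location Parameters," *Annals of Mathematical Statistics*, 37, 1087–1136.

Casella, G., and Hwang, J. T. (1983), "Empirical Bayes Confidence Sets for the Mean of a Multivariate Normal Distribution," *Journal of the American Statistical Association*, 78, 688–698.

Casella, G., and Hwang, J. T. G. (2012), "Shrinkage Confidence Procedures," *Statistical Science*, 27, 51–60.

Cellier, D., Fourdrinier, D., and Robert, C. (1989), "Robust Shrinkage Estimators of the Location Parameter for Elliptically Symmetric Distributions," *Journal of Multivariate Analysis*, 29, 39–52.

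Hwang, J. T., and Casella, G. (1982), "Minimax Confidence Sets for the Mean of a Multivariate Normal Distribution," *Annals of Statistics*, 10, 868–881.

Hwang, J. T., and Casella, G. (1984), "Improved Set Estimators for a Multivariate Normal Mean," *Statistics and Decisions*, Supplement 1, 3–16.

Hwang, J. T., and Chen, J. (1986), "Improved Confidence Sets for the Coefficients of a Linear Model with Spherically Symmetric Errors," *Annals of Statistics*, 14, 444–460.

Hwang, J. T. G., and Ullah, A. (1994), "Confidence Sets Centered at James–Stein Estimators: A Surprise Concerning the Unknown-Variance Case," *Journal of Econometrics*, 60, 145–156.

Joshi, V. M. (1967), "Inadmissibility of the Usual Confidence Sets for the Mean of a Multivariate Normal Population," *Annals of Mathematical Statistics*, 38, 1868–1875.

Samworth, R. (2005), "Small Confidence Sets for the Mean of a Spherically Symmetric Distribution," *Journal of the Royal Statistical Society*, Ser. B, 67, 343–361.

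Shinozaki, N. (1989), "Improved Confidence Sets for the Mean of a Multivariate Normal Distribution," *Annals of the Institute of Statistical Mathematics*, 41, 331–346.

Stein, C. (1962), "Confidence Sets for the Mean of a Multivariate Normal Distribution," *Journal of the Royal Statistical Society*, Ser. B, 24, 265–296.

Tseng, Y.-L., and Brown, L. D. (1997), "Good Exact Confidence Sets for a Multivariate Normal Mean," *Annals of Statistics*, 25, 2228–2258.

Wallace, D. L. (1959), "Bounds on Normal Approximations to Student's and the Chi-Square Distributions," *Annals of Mathematical Statistics*, 30, 1121–1130.
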